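\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\risk}{\mathsf{R}}
\newcommand{\hh}{\widehat{h}}
\newcommand{\mubar}{\bar{\mu}}
\DeclareMathOperator{\soft}{soft}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Beyond Minimax Sample-Conditional Coverage:\\
A Stein Phenomenon in Conformal Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quantile regression on $n$ calibration points gives prediction sets whose
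coverage, conditional on the sample and weighted by functions in a
$d$-dimensional class, is off by about $\sqrt{d/n}$. The rate is minimax
optimal, but the method pays it even when the sets it starts from need no
correction. We show that this is avoidable, assuming nothing about the scores
beyond continuity. A linear program turns \emph{any} estimator of the initial
coverage error into prediction sets whose sample-conditional coverage error
equals the estimation error, to first order. It follows that quantile
regression, and group-wise split conformal prediction with it, is
asymptotically inadmissible once $d\ge3$. For two families of designs with
$1\ll d\ll n$, we find the exact optimal risk for every compactly supported
profile of initial errors, and one procedure that attains all of these optima.
The optimal risk is $\alpha(1-\alpha)d/n$ times a Gaussian Bayes risk, which
can be arbitrarily small. Finally, we show that finite-sample conformal
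validity is incompatible with such gains.
\end{abstract}

\section{Introduction and background}

Split conformal methods start from a score $s(x,y)$ and use an i.i.d.\
calibration sample $(X_i,Y_i)_{i=1}^n$ to choose a threshold function $h$. The
prediction set is $\{y: s(x,y)\le h(x)\}$. Write $S=s(X,Y)$, let $P$ be the law
of $(X,S)$, and let $M_h=\ind{S>h(X)}$ indicate a miss. We would like misses to
occur at rate $\alpha$ within groups of interest or, following Gibbs, Cherian,
and Cand\`es~\cite{GCC}, under all weights $\ip{u}{\phi(x)}$ for a feature map
$\phi:\mathcal X\to\R^d$. The departure from this goal is the vector
\[
  \mu(h)=\E_P[\phi(X)(M_h-\alpha)].
\]
For an estimated threshold $\hh$, the expectation is over the new point only.
Thus $\mu(\hh)$ is random, and its Euclidean norm is the largest
\emph{sample-conditional} weighted coverage error over $\|u\|\le1$. We study
the risk
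\[
  \risk(\hh,P)=\E\|\mu(\hh)\|^2 .
\]
For example, let groups $G_1,\dots,G_d$ with probabilities $\pi_j$ partition
$\mathcal X$, and let $\phi_j=\ind{x\in G_j}/\sqrt{\pi_j}$. Then
$\|\mu(h)\|^2=\sum_j\pi_j(P(M_h=1\mid G_j)-\alpha)^2$.

\subsection{What minimax optimality leaves open}

Duchi~\cite{Duchi} shows that quantile regression of $S$ on $\phi(X)$ has
sample-conditional error of order $\sqrt{d\log n/n}$, which matches a lower
bound of Areces et al.~\cite{ACDK} up to the logarithm. That paper closes by
asking for offline corrections with the exact coverage of full conformal
methods.

A worst-case bound does not say how accurately we can cover under the
distribution in front of us. In practice, calibration starts from a
\emph{base threshold} $h_0$, such as a fitted quantile model or a marginal
conformal cutoff from earlier data. The base may be nearly right on many
groups. Quantile regression does not benefit from this: for a partition it
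returns an order statistic in each group, whose coverage has a Beta law
whatever $P$ is~\cite{Vovk}. Its risk is therefore about
\[
  r_n=\gamma d/n,\qquad \gamma=\alpha(1-\alpha),
\]
at \emph{every} distribution. We ask what the best possible risk is as a
function of the unknown initial error $\mu_0=\mu(h_0)$, and whether one
procedure can attain it. Our answers are as follows.
\begin{enumerate}
\item \emph{Calibration reduces to estimation.} For any small estimate $v$ of
$\mu_0$, one linear program gives a threshold with $\mu(\hh)\approx\mu_0-v$
(Theorem~\ref{thm:transfer}). The bound is non-asymptotic and needs no score
density. Prediction is deterministic and costs one inner product.
\item \emph{Quantile regression is asymptotically inadmissible for $d\ge3$.}
This holds for every bounded feature map of full rank, uniformly over the
conditional law of the scores (Theorem~\ref{thm:stein}).
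\item \emph{The optimal risk is $r_n\cdot\mmse(G)$.} Here $G$ is the
distribution of the coordinates of $\mu_0$ in standard errors, and $\mmse(G)<1$
is the Bayes risk of $G$ in unit Gaussian noise. One procedure attains this
value without knowing $G$ (Theorem~\ref{thm:sharp}). As a by-product we obtain
the exact minimax constant.
\item \emph{Validity forbids adaptation.} An exactly valid method pays $r_n$
even when the base is perfect, and one-sided group validity costs at least
$r_n/e$, to first order (Theorem~\ref{thm:price}). Exact coverage and optimal
sample-conditional coverage are thus competing goals.
\end{enumerate}

Throughout, $\alpha\in(0,\frac12]$ is fixed, $d\le n$, and $h_0$ is real-valued
and independent of the calibration sample. We write $M_0=M_{h_0}$ and let $P_n$
be the empirical distribution. Our only assumption on the scores is that
$S\mid X=x$ has no atoms, which a small amount of added noise ensures. The
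letter $c$ denotes numerical constants.

\subsection{Earlier work}

Jung et al.~\cite{Jung}, Duchi~\cite{Duchi}, and Bairaktari et al.~\cite{BWW}
give worst-case sample-conditional guarantees for quantile regression. Gibbs et
al.~\cite{GCCbias} correct its coverage bias, and Areces, Duchi, and
Sommers~\cite{ADS1,ADS2} treat the corresponding stationarity problem for
general convex losses. Several authors borrow strength across groups. Ding et
al.~\cite{Ding} cluster classes with similar score distributions, and Rafe and
Das~\cite{RafeDas} shrink group thresholds toward a global one in an empirical
study. For a single threshold, \cite{breakeven} computes when recalibration
improves the interval score, together with an oracle shrinkage factor. We know
of no earlier dominance theorem or adaptive optimality theory for
sample-conditional coverage.

The estimators we use are classical: James--Stein
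shrinkage~\cite{JS,Berger}, unbiased risk estimation~\cite{Stein}, and compound
decision rules~\cite{Robbins,BG}. Kim and White~\cite{KW} and
Hansen~\cite{Hansen} obtain asymptotic Stein effects for the
\emph{coefficients} of median regression and of likelihood estimators. Such
arguments rest on asymptotic normality of the coefficients. In our setting the
coefficients need not even be identified, and the population loss need not have
a Hessian. Our contribution is a way to act on coverage directly, together with
the lower bounds.

\section{Calibration as estimation}

The vector $\mu_0$ is the mean of $\phi(X)(M_0-\alpha)$, so it is easy to
estimate. The obvious estimate is $\mubar=P_n\phi(M_0-\alpha)$. The difficulty
is to \emph{remove} an estimated error without knowing how coverage responds to
a change in the threshold.

Let $R_i=S_i-h_0(X_i)$, $e_i=\sign(R_i)$, and $\phi_i=\phi(X_i)$. Moving the
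threshold past $S_i$ flips observation $i$ between covered and missed. Given a
target $v\in\R^d$ and a budget $\rho\in[0,1]$, we look for the cheapest flips
that change weighted coverage by $v$:
\begin{equation}\label{eq:lp}
  \mathop{\rm minimize}_{\zeta\in[0,1]^n}\ \frac1n\sum_{i=1}^n\zeta_i|R_i|
  \quad\text{subject to}\quad
  \frac1n\sum_{i=1}^n\zeta_ie_i\phi_i=v,\qquad \frac1n\sum_{i=1}^n\zeta_i\le\rho .
\end{equation}
If this program is feasible, let $(\theta,t)$ solve its dual,
\begin{equation}\label{eq:dual}
  \mathop{\rm minimize}_{\theta\in\R^d,\ t\ge0}\
  \frac1n\sum_{i=1}^n\big(e_i\ip{\theta}{\phi_i}-t-|R_i|\big)_+-\ip{\theta}{v}+\rho t .
\end{equation}
With $\soft_t(a)=\sign(a)(|a|-t)_+$, define
\begin{equation}\label{eq:h}
  \hh_{v,\rho}(x)=h_0(x)+\soft_t\big(\ip{\theta}{\phi(x)}\big).
\end{equation}
When $\rho=1$ the budget is redundant and we take $t=0$. The pair $(\mubar,1)$
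is always feasible, with $\zeta_i=|\ind{R_i>0}-\alpha|$. For this pair,
\eqref{eq:dual} is the usual quantile loss up to a constant, so
$\hh_{\rm QR}=\hh_{\mubar,1}$ is quantile regression with offset $h_0$. If
$h_0$ lies in the span of the features, it is the estimator of~\cite{Duchi}.

The program~\eqref{eq:lp} is the regression rank score program~\cite{GJ} with
a new right-hand side and a limit on changed decisions, of the kind used to
control ``churn'' in classification~\cite{Goh}. We write
$\Delta(h)=P(M_h\ne M_0)$ for the churn. The budget matters because flips can
cancel. If $\phi$ takes the values $(1,\delta)$ and $(1,-\delta)$, opposite
flips at these two values barely change $\mu$, but each adds sampling noise.

The method is equivariant under invertible linear maps of the features, so for
the analysis we normalize them and assume
\begin{equation}\label{eq:subg}
  \E[\phi\phi^T]=I,\qquad
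  \E\exp\big(\ip{u}{\phi}^2/K^2\big)\le2\quad\text{for all }\|u\|=1 .
\end{equation}
After whitening, every bounded feature map of full rank satisfies this for some
$K$. The normalization gives Bessel's inequality
$\|\E[\phi g]\|\le\|g\|_{L^2}$, and in particular $\|\mu(h)\|\le1$.

\begin{theorem}\label{thm:transfer}
Assume \eqref{eq:subg}. Let $\frac dn\log\frac{en}{d}\le\nu\le1$ and
$\lambda=8K^2/\alpha$. With probability at least $1-e^{-n\nu}$, the following
hold.
\begin{enumerate}
\item[(i)] Simultaneously for all feasible $(v,\rho)$, we have
$\Delta(\hh_{v,\rho})\le2\rho+c\nu$ and
\[
  \big\|\mu(\hh_{v,\rho})-(\mu_0-v)\big\|\le cK\sqrt{(\rho+\nu)\,\nu\log(e/\nu)} .
\]
\item[(ii)] $\|\mubar-\mu_0\|\le cK\sqrt{\nu\log(e/\nu)}$.
\item[(iii)] If $\|\mu_0\|\le1/\lambda$ and $\nu$ is below a constant depending
only on $\alpha$ and $K$, then every pair with $\lambda\|v\|\le\rho\le1$ is
feasible.
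\end{enumerate}
\end{theorem}

The target may depend arbitrarily on the calibration sample and on any other
data. With $\rho=\lambda\|v\|$, the remainder is $\sqrt{\|v\|d/n}+d/n$ up to
logarithms. For small corrections this is far below the minimax rate, so the
coverage error is essentially the estimation error. Here is a first example.

\begin{corollary}
Under the conditions of Theorem~\ref{thm:transfer}(iii), suppose $\mu_0$ has
$k$ nonzero coordinates. Let $v_j=\soft_\tau(\mubar_j)$ with
$\tau=cK\sqrt{\log(2d/\delta)/n}$, and let $\rho=\lambda\|v\|$. With
probability at least $1-\delta-e^{-n\nu}$, the program is feasible and
\[
  \|\mu(\hh_{v,\rho})\|\le2\tau\sqrt k+cK\sqrt{(\lambda\|\mu_0\|+\nu)\,\nu\log(e/\nu)} .
\]
\end{corollary}
\begin{proof}
By a sub-Gaussian union bound, $\|\mubar-\mu_0\|_\infty\le\tau$ with
probability at least $1-\delta$. Then $|v_j|\le|\mu_{0,j}|$ and
$|v_j-\mu_{0,j}|\le2\tau\ind{\mu_{0,j}\ne0}$. Apply the theorem.
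\end{proof}

\subsection{Proof of Theorem~\ref{thm:transfer}}

Let $\mathcal F$ contain the constant $1$, the sign function $2M_0-1$, and all
differences $M_0-M_h$ with $h$ of the form~\eqref{eq:h}. Put
$\ell=\sqrt{\log(e/\nu)}$. We prove the following lemma in
Appendix~\ref{app}.

\begin{lemma}\label{lem:dev}
With probability at least $1-e^{-n\nu}$, for all $f\in\mathcal F$, all unit
vectors $u$, and all index sets $I$ with $|I|\le d+1$,
\[
  P|f|\le2P_n|f|+c\nu,\quad
  \|(P_n-P)\phi f\|\le cK\ell\sqrt{(P|f|+\nu)\nu},\quad
  \frac1n\sum_{i\in I}|\ip{u}{\phi_i}|\le cK\ell\nu .
\]
\end{lemma}

Let $\zeta$ solve \eqref{eq:lp}, and write $\hh=\hh_{v,\rho}$ and
$f=M_0-M_{\hh}$. By complementary slackness, $\zeta_i=1$ if
$e_i\ip{\theta}{\phi_i}-t>|R_i|$, and $\zeta_i=0$ if the reverse strict
inequality holds. In the first case $\hh$ flips observation $i$, and in the
second it does not. Hence $f(X_i,S_i)=e_i\zeta_i$ outside the set of ties
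$I=\{i:R_i=\ip{\theta}{\phi_i}-te_i\}$. On $I$ the two differ by at most $1$.

Given $(X_i,e_i)_{i=1}^n$, the residuals are independent and atomless. Any
$d+2$ tied residuals would lie in a fixed proper subspace of $\R^{d+2}$. So,
almost surely, $|I|\le d+1$ for all $(\theta,t)$. Since
$\mu(\hh)=\mu_0-P\phi f$, we obtain
\begin{equation}\label{eq:decomp}
  \mu(\hh)-(\mu_0-v)=(P_n-P)\phi f+\frac1n\sum_{i\in I}b_i\phi_i,
  \qquad |b_i|\le1 .
\end{equation}
We also have $P_n|f|\le\rho+(d+1)/n$ and $P|f|=\Delta(\hh)$. Part~(i) now
follows from Lemma~\ref{lem:dev}. So does part~(ii), because $M_0-\alpha$ is a
linear combination of $1$ and $2M_0-1$ with coefficients at most $1$.

For (iii), consider the convex set
$Z=\{\frac1n\sum_i\zeta_ie_i\phi_i:\zeta\in[0,1]^n\}$. For a unit vector $u$
and $w=\ip{u}{\phi}$, its support function at $u$ is $P_n((2M_0-1)w)_+$.
Condition~\eqref{eq:subg} gives $\E w^4\le2K^4$, so
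$\E|w|\ge1/(\sqrt2K^2)$ by H\"older's inequality. Therefore
\[
  P((2M_0-1)w)_+\ge P((M_0-\alpha)w)_+
  =\tfrac12\big(P|(M_0-\alpha)w|+\ip{u}{\mu_0}\big)
  \ge\frac12\Big(\frac{\alpha}{\sqrt2K^2}-\frac1\lambda\Big)\ge\frac2\lambda .
\]
Inequality~\eqref{eq:pos} in the appendix shows that, on the same event, the
empirical version differs from this by at most $cK\ell\sqrt\nu$. This is at most
$1/\lambda$ for small $\nu$, so $Z$ contains the ball of radius $1/\lambda$. If
$0<\lambda\|v\|\le\rho\le1$, we represent $v/\rho\in Z$ by some $\zeta$, and
then $\rho\zeta$ is feasible. The case $v=0$ is trivial. \qed

\section{Quantile regression is inadmissible}

Quantile regression corresponds to estimating $\mu_0$ by the sample mean, so we
should expect to improve on it when $d\ge3$. We can do so with thresholds of
the same linear form.

In this section we fix a covariate law $P_X$ and a bounded feature map with
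$\E[\phi\phi^T]\succ0$, not necessarily whitened. Any linearly independent
family of overlapping groups is an example. Let $\mathcal P$ contain all laws
with marginal $P_X$ and atomless $S\mid X$. Define
\[
  V=\E[\phi\phi^T(M_0-\alpha)^2],\qquad
  g_V(z)=\frac{(d-2)V^{-1}z}{1+\|V^{-1}z\|^2},
\]
a shrinkage function of Berger's type~\cite{Berger}. Let $\widehat V$ be the
empirical version of $V$, and set
\[
  \hh_{\rm St}=\hh_{v,1},\qquad v=\mubar-n^{-1/2}g_{\widehat V}(\sqrt n\,\mubar).
\]
If $\|\mubar\|>n^{-1/4}$, or $\widehat V$ is singular, or the program is
infeasible, we instead set $\hh_{\rm St}=\hh_{\rm QR}$. The procedure uses no
knowledge of $P$ or $P_X$.

\begin{theorem}\label{thm:stein}
Let $d\ge3$. As $n\to\infty$, uniformly over $P\in\mathcal P$,
\[
  n\,\risk(\hh_{\rm St},P)\le n\,\risk(\hh_{\rm QR},P)
  -\frac{(d-2)^2}{1+\tr V^{-1}+n\|V^{-1}\mu_0\|^2}+o(1).
\]
\end{theorem}

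Thus no sequence of distributions makes $\hh_{\rm St}$ worse to first order,
and the gain can be large. Suppose the features are whitened and the base has
conditional miss rate $\alpha$. Then $V=\gamma I$, and the proof shows that
$n\risk(\hh_{\rm QR},P)\to\gamma d$. The theorem then gives
$\limsup n\risk(\hh_{\rm St},P)\le5\gamma$, whatever $d$ is.

\subsection{Proof of Theorem~\ref{thm:stein}}

We first show that, for a fixed covariate law, flips made by a linear threshold
cannot cancel. This lemma takes the place of the usual density assumptions.

\begin{lemma}\label{lem:modulus}
There is a nondecreasing function $\omega$, depending only on the law of
$\phi(X)$, with $\omega(\epsilon)\to0$ as $\epsilon\to0$, such that
$\Delta(h)\le\omega(\|\mu(h)-\mu_0\|)$ for all $P\in\mathcal P$ and all
$h=h_0+\ip{\theta}{\phi}$.
\end{lemma}
\begin{proof}
Let $q(x)=\E[M_0-M_h\mid X=x]$. Then $|q|\le1$, $\E|q|=\Delta(h)$, and
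$\E[q\phi]=\mu_0-\mu(h)$. Moreover, $q\ip{\theta}{\phi}>0$ wherever $q\ne0$. So
it suffices to prove the following claim: if pairs $(q_k,\theta_k)$ have this
sign property, $|q_k|\le1$, and $\E[q_k\phi]\to0$, then $\E|q_k|\to0$.

We use induction on the dimension of a subspace $L$ such that every $q_k$
vanishes off $\{\phi\in L\}$. If $L=\{0\}$ then $q_k=0$. Otherwise, project
$\theta_k$ onto $L$ and normalize it; if the projection is zero, then $q_k=0$.
Along any subsequence we may assume $\theta_k\to\theta\in L$. The sign property
gives
\[
  \E[|q_k|\,|\ip{\theta_k}{\phi}|]=\ip{\theta_k}{\E[q_k\phi]}\to0 .
\]
Hence $\E[|q_k|\,|\ip{\theta}{\phi}|]\to0$, and so
$q_k\ind{\ip{\theta}{\phi}\ne0}\to0$ in probability and in $L^1$. The remaining
part $q_k\ind{\ip{\theta}{\phi}=0}$ then satisfies the hypotheses of the claim
with the smaller subspace $L\cap\theta^\perp$.
\end{proof}

To prove the theorem, consider an arbitrary sequence of laws in $\mathcal P$.
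We pass to subsequences freely. Note that
$\alpha^2\E[\phi\phi^T]\preceq V\preceq\E[\phi\phi^T]$.

Suppose first that $\|\mu_0\|>2n^{-1/4}$. By Hoeffding's inequality, the two
procedures coincide except with probability exponentially small in $\sqrt n$.
The loss is bounded and the subtracted term tends to zero, so the claim holds.

Now suppose $\|\mu_0\|\le2n^{-1/4}$. Let $\xi=\sqrt n(\mubar-\mu_0)$, and let
$\widehat g$ be the shrinkage actually applied, so that $\hh_{\rm St}$ has
target $\mubar-\widehat g/\sqrt n$ and $\|\widehat g\|\le d/2$. The functions
$\phi_j(M_0-M_h)$ with $h=h_0+\ip{\theta}{\phi}$ form a bounded class of VC
type. Uniformly in $P$, its empirical process therefore has a supremum with
bounded fourth moment and is asymptotically
equicontinuous~\cite[Thms.~2.14.1, 2.8.2, 2.8.3]{VW}.

For either procedure the target tends to zero in probability, so
\eqref{eq:decomp} gives $\mu(\hh)-\mu_0\to0$ in probability. By
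Lemma~\ref{lem:modulus}, $\Delta(\hh)\to0$ in probability. Equicontinuity then
makes the right side of \eqref{eq:decomp} $o_P(n^{-1/2})$, and the moment bound
upgrades this to $L^2$. Thus
\[
  n\risk(\hh_{\rm QR},P)=\E\|\xi\|^2+o(1),\qquad
  n\risk(\hh_{\rm St},P)=\E\|\xi-\widehat g\|^2+o(1).
\]
If $\sqrt n\|\mu_0\|\to\infty$, then $\widehat g\to0$ in probability and we are
done.

Otherwise we may assume that $\sqrt n\mu_0\to z_0$ and that $V$ converges to a
limit, again called $V$. Theorem~\ref{thm:transfer}(iii), applied to whitened
features, shows that the program is feasible with probability tending to one.
The central limit theorem then gives
$(\xi,\widehat g)\Rightarrow(z-z_0,g_V(z))$, where $z\sim N(z_0,V)$. Put
$y=V^{-1}z$. By uniform integrability and Stein's identity, the difference of
the normalized risks tends to
\[
  \E\big[\|g_V(z)\|^2-2\tr(V\nabla g_V(z))\big]
  =-(d-2)\,\E\frac{2d+(d-2)\|y\|^2}{(1+\|y\|^2)^2}
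  \le-\E\frac{(d-2)^2}{1+\|y\|^2}.
\]
Jensen's inequality and $\E\|y\|^2=\tr V^{-1}+\|V^{-1}z_0\|^2$ finish the
proof. \qed

\section{Sharp and adaptive bounds}

We now identify the best possible risk. Let $d\to\infty$ and $m=n/d\to\infty$,
both at arbitrary rates. We consider two families of designs, with $K$ fixed.
\begin{enumerate}
\item[(A)] Condition~\eqref{eq:subg} holds, the constant function lies in the
span of the features, and $d^{-2}\sum_{j,k}|\Cov(\phi_j^2,\phi_k^2)|\to0$.
\item[(B)] The features are $\phi_j=\ind{x\in G_j}/\sqrt{\pi_j}$ for a partition
with $1/K\le d\pi_j\le K$.
\end{enumerate}
Design (A) includes an intercept together with Gaussian features. It also
includes overlapping groups defined by independent attributes whose frequencies
stay away from $0$ and $1$. Design (B) is the setting of Mondrian conformal
prediction.

Our lower bounds allow any procedure, including randomized and full conformal
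ones. Such a procedure is described by the probability
$\widehat M(x,s)\in[0,1]$, given the sample, that it misses a point with
covariate $x$ and score $s$. We set $\mu=P\phi(\widehat M-\alpha)$ and
$\Delta=P|\widehat M-M_0|$. Some restriction is needed, because the useless
rule $\widehat M\equiv\alpha$ has zero risk. We ask only that a procedure not
discard sets that already have nearly correct conditional coverage.

\begin{definition}
A sequence of procedures is \emph{faithful} if, for every $B<\infty$, we have
$\E\Delta\to0$ uniformly over laws with
$\E(P(M_0=1\mid X)-\alpha)^2\le B/m$.
\end{definition}

In design (B), a rule that shifts the threshold by a constant in each group has
$\Delta(\hh)\le\|\mu(\hh)-\mu_0\|$. Every such rule with uniformly vanishing
risk is therefore faithful.

Let $\vartheta=\sqrt{n/\gamma}\,\mu_0$, and call
$G_P=\frac1d\sum_j\delta_{\vartheta_j}$ the \emph{profile} of $P$. In design
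(B), $\vartheta_j$ is the initial coverage error of group $j$ in standard
errors. For independent $\beta\sim G$ and $\varepsilon\sim N(0,1)$, define
\[
  \mathsf r(\psi,G)=\E\big(\varepsilon+\psi(\beta+\varepsilon)\big)^2,\qquad
  \mmse(G)=\inf_\psi\mathsf r(\psi,G).
\]
Here $\mathsf r(\psi,G)$ is the Bayes risk of the estimator
$z\mapsto z+\psi(z)$.

Our procedure learns $\psi$ from the data. Let $\Psi_L$ contain the functions
that vanish outside $[-L,L]$ and have $L$-Lipschitz derivative. With
$z=\sqrt{n/\gamma}\,\mubar$, minimize Stein's risk estimate and form the
target:
\begin{equation}\label{eq:sure}
  \widehat\psi\in\mathop{\rm argmin}_{\psi\in\Psi_L}\
  \frac1d\sum_{j=1}^d\big(2\psi'(z_j)+\psi(z_j)^2\big),\qquad
  v_j=\sqrt{\gamma/n}\,\big(z_j+\widehat\psi(z_j)\big).
\end{equation}
In design (A), let $\hh_{\rm EB}=\hh_{v,\rho}$ with $\rho=m^{-1/6}$, or $h_0$ if
the program is infeasible. In design (B), take $\rho=1$. The program then
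separates across groups, and we replace $v_j$ by $\mubar_j$ in any group where
it is infeasible.

Let $\mathcal P_n$ contain the laws with the given design and
$\|\mu_0\|\le m^{-1/5}$. This allows initial errors much larger than the
minimax rate $m^{-1/2}$.

\begin{theorem}\label{thm:sharp}
Assume design (A) or (B).
\begin{enumerate}
\item[(i)] If $L=L_n\to\infty$ slowly enough, then $\hh_{\rm EB}$ is faithful
and, uniformly over $P\in\mathcal P_n$,
\[
  \risk(\hh_{\rm EB},P)\le r_n\Big(\min_{\psi\in\Psi_L}\mathsf r(\psi,G_P)+o(1)\Big)
  \le r_n(1+o(1)).
\]
In particular, $\limsup\risk(\hh_{\rm EB},P)/r_n\le\mmse(G)$ along every
sequence in $\mathcal P_n$ whose profiles converge weakly to a distribution
$G$.
\item[(ii)] For every compactly supported $G$ and every faithful sequence of
procedures, there is a sequence in $\mathcal P_n$ whose profiles converge to
$G$ and along which $\liminf\risk/r_n\ge\mmse(G)$.
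\end{enumerate}
\end{theorem}

If $G$ has variance $\sigma^2$, linear shrinkage shows that
$\mmse(G)\le\sigma^2/(1+\sigma^2)$. The risk is $o(r_n)$ if the base is right on
all but a vanishing fraction of the groups, or if it is off by the same bounded
number of standard errors in each. At the other extreme, we obtain the exact
worst-case constant.

\begin{corollary}
In designs (A) and (B), the minimax risk of faithful procedures over all laws
with atomless scores is $(1+o(1))\,\alpha(1-\alpha)d/n$.
\end{corollary}
\begin{proof}
For the lower bound, let $G$ have density $b^{-1}\cos^2(\pi x/2b)$ on $[-b,b]$.
The van Trees inequality~\cite{GL} gives $\mmse(G)\ge1/(1+\pi^2/b^2)$. Apply
Theorem~\ref{thm:sharp}(ii) and let $b\to\infty$.

In design (B), quantile regression attains the bound. Given the group size
$N_j$, its miss rate in group $j$ lies between two uniform order statistics of
rank $\alpha N_j+O(1)$. Its mean squared error is therefore
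$(1+o(1))\gamma/(n\pi_j)$.

In design (A), set aside $\lceil n/\sqrt m\rceil$ observations. Keep $h_0$ if
$\|\mubar\|\le m^{-1/5}/2$ on these observations, and otherwise replace it by
their quantile regression. By Theorem~\ref{thm:transfer}(i) and (ii), the
resulting base has error at most $m^{-1/5}$, except with probability
$m^{-d/2}=o(r_n)$. Now apply Theorem~\ref{thm:sharp}(i) to the remaining
$(1-o(1))n$ observations. The combined procedure is faithful, because it keeps
$h_0$ with probability tending to one when $\|\mu_0\|=O(m^{-1/2})$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}: the upper bound}

We first fix $L$. The constants $C$ may depend on $\alpha$, $K$, and $L$, and
all limits are uniform over $\mathcal P_n$. In both designs
$\E[\phi\phi^T]=I$ and $\max_j\E\phi_j^4\le Cd$.

\paragraph{The estimation error.}
Let $\varepsilon_j=z_j-\vartheta_j$. This is a normalized sum of i.i.d.\ centered
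terms with $\E\phi_j^4/n\to0$, so $\E\varepsilon_j^4\le C$. The identity
$(M_0-\alpha)^2=\gamma+(1-2\alpha)(M_0-\alpha)$ gives
\[
  \gamma\,|\Var(\varepsilon_j)-1|\le|\E[\phi_j^2(M_0-\alpha)]|+\mu_{0,j}^2 .
\]
In design (B), the first term on the right has average at most
$\sqrt K\|\mu_0\|$ over $j$. In design (A), its average is at most
\[
  |\E[M_0-\alpha]|+\max_{s\in\{\pm1\}^d}\Var\Big(\frac1d\sum_js_j\phi_j^2\Big)^{1/2}
  \le\|\mu_0\|+o(1).
\]
So $\frac1d\sum_j|\Var(\varepsilon_j)-1|\to0$ in both cases. The covariance
matrix of $\varepsilon$ has operator norm at most $1/\gamma$, so
$d^{-2}\sum_{j,k}\Cov(\varepsilon_j,\varepsilon_k)^2\to0$ as well. Lyapunov's
theorem now shows that, for all but $o(d^2)$ pairs, the law of
$(\varepsilon_j,\varepsilon_k)$ is within $o(1)$ of $N(0,I_2)$ in the bounded
Lipschitz metric. Expanding the square, we find that for uniformly bounded and
uniformly Lipschitz functions $F_j$,
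\[
  \frac1d\sum_j\big(F_j(\varepsilon_j)-\E F_j(N(0,1))\big)\to0\quad\text{in }L^2 .
\]

We apply this twice. Taking $F_j(x)=(2\psi'+\psi^2)(\vartheta_j+x)$ and using
Stein's identity shows that the criterion in \eqref{eq:sure} is
$\mathsf r(\psi,G_P)-1+o(1)$. Taking $F_j(x)=(x+\psi(\vartheta_j+x))^2$, and
truncating $x$ with the help of $\E\varepsilon_j^4\le C$, shows that
$\frac1d\sum_j(\varepsilon_j+\psi(z_j))^2=\mathsf r(\psi,G_P)+o(1)$. Since
$\Psi_L$ is compact in $C^1$, the supremum over $\psi$ of each error tends to
zero in $L^1$. Consequently,
\begin{equation}\label{eq:est}
  \E\|v-\mu_0\|^2\le r_n\Big(\min_{\psi\in\Psi_L}\mathsf r(\psi,G_P)+o(1)\Big).
\end{equation}

\paragraph{From estimation to coverage in design (A).}
Apply Theorem~\ref{thm:transfer} with $\nu=\log(em)/m$. Its event fails with
probability at most $(em)^{-d}=o(r_n)$, and the loss is always at most $1$. On
the event, for large $n$,
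\[
  \|v\|\le\|\mu_0\|+\|\mubar-\mu_0\|+Cm^{-1/2}\le2m^{-1/5}\le\rho/\lambda .
\]
So the program is feasible, $\Delta(\hh_{\rm EB})\to0$, and
\[
  \|\mu(\hh_{\rm EB})-(\mu_0-v)\|^2\le Cm^{-7/6}\log^2m=o(r_n).
\]

\paragraph{From estimation to coverage in design (B).}
Let $k_j=n\sqrt{\pi_j}\,|v_j|$. In group $j$, the program flips the $k_j$
residuals closest to zero among those with the sign of $v_j$. We use the dual
solution that moves the threshold to the $\lceil k_j\rceil$th of them, and does
not move it if $k_j=0$.

Group $j$ can be infeasible only if $v_j\ne\mubar_j$. This requires
$|z_j|\le L$, and hence $k_j\le C\sqrt m$. Since $\|\mu_0\|\to0$, all but $o(d)$
groups have base miss rate within $\alpha/2$ of $\alpha$. In each such group,
the number of residuals of either sign is binomial with mean at least
$\alpha m/(2K)$. So the expected number of infeasible groups is $o(d)$. Each
replacement changes $v_j$ by at most $C/\sqrt n$, so \eqref{eq:est} also holds
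for the modified target, which we again call $v$.

Fix a group and a sign. By the probability integral transform, moving the
threshold to the $k$th residual on that side flips population mass $T_{(k)}$,
where $T_{(1)}\le\dots\le T_{(n)}$ are the order statistics of $n$ uniform
variables. Beta moments give $\E|nT_{(k)}-k|^{20}\le ck^{10}$. Let $W_j$ be the
maximum of $|nT_{(k)}-k|/k^{3/5}$ over $k$ and both signs. Then
$\E W_j^{20}\le c\sum_kk^{-2}\le c$, and
\[
  |\mu_j(\hh_{\rm EB})-(\mu_{0,j}-v_j)|\le\frac{c\,(1+W_j)(1+k_j)^{3/5}}{n\sqrt{\pi_j}} .
\]
We have $\frac1d\sum_jk_j^2\le Km^2\|v\|^2$ and $\E\|v\|^2\le Cm^{-2/5}$. The
inequalities of H\"older and Jensen therefore give
\[
  \E\|\mu(\hh_{\rm EB})-(\mu_0-v)\|^2\le Cm^{-2}\big(1+m^2\E\|v\|^2\big)^{3/5}
  \le Cm^{-26/25}=o(r_n).
\]
Also, $\E\Delta(\hh_{\rm EB})\le\E\|\mu(\hh_{\rm EB})-\mu_0\|\to0$.

\paragraph{Conclusion.}
In both designs, \eqref{eq:est} and the triangle inequality in $L^2$ give the
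risk bound for fixed $L$. The errors are uniform in $P$, so a diagonal argument
preserves the bound and faithfulness when $L_n\to\infty$ slowly. The choice
$\psi=0$ has $\mathsf r(0,G_P)=1$.

For the last claim, note that the optimal rule
$\psi(z)=-\E[\varepsilon\mid\beta+\varepsilon=z]$ is square integrable under the
law of $\beta+\varepsilon$. So $\mmse(G)$ is the infimum of $\mathsf r(\psi,G)$
over smooth compactly supported $\psi$. Each such $\psi$ eventually lies in
$\Psi_{L_n}$, and $G\mapsto\mathsf r(\psi,G)$ is weakly continuous. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}: the lower bound}

We reverse the reduction, turning a calibration procedure into an estimator.
Let $G$ be supported on $[-b,b]$, let $a=m^{-1/4}$, and let
$\chi(s)=a\tanh(s/a)$. For $\beta\in[-b,b]^d$, put $u=\sqrt{\gamma/n}\,\beta$
and $w=\ip{u}{\phi}$. In both designs $\|w\|_{L^4}\le Cm^{-1/2}$, where $C$ now
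depends on $\alpha$, $K$, and $b$.

Under $P_\beta$, let the residual $S-h_0(X)$ be uniform on $(0,1)$ with
conditional probability $\alpha+\chi(w(X))$, and uniform on $(-1,0)$ otherwise.
Then
\[
  \frac{dP_\beta}{dP_0}=1+\chi(w)\frac{M_0-\alpha}{\gamma},
\]
and the initial error under $P_\beta$ is $\E[\phi\chi(w)]$. By Bessel's
inequality and $|\chi(s)-s|\le s^2/a$,
\begin{equation}\label{eq:close}
  \|\E[\phi\chi(w)]-u\|\le\|w\|_{L^4}^2/a\le Cm^{-3/4}.
\end{equation}
In particular, $P_\beta\in\mathcal P_n$ for large $n$. Since
$\E\chi(w)^2\le C/m$, faithfulness applies uniformly in $\beta$.

Given a procedure $\widehat M$, define the estimator
$\widehat u=-P_0\phi(\widehat M-\alpha)$. The likelihood ratio above shows that
\[
  P_\beta\phi(\widehat M-\alpha)
  =-\widehat u+\E[\phi\chi(w)]+\gamma^{-1}P_0\big[\phi\,\chi(w)(M_0-\alpha)(\widehat M-M_0)\big].
\]
For large $n$ we have $dP_0/dP_\beta\le2$. The last term then has norm at most
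$\gamma^{-1}\|w\|_{L^4}(2\Delta)^{1/4}$, which is $o(m^{-1/2})$ in $L^2$ by
faithfulness. Let $\widehat\beta$ be the projection of
$\sqrt{n/\gamma}\,\widehat u$ onto $[-b,b]^d$. Using \eqref{eq:close}, we
conclude that, uniformly in $\beta$,
\begin{equation}\label{eq:red}
  \risk(\widehat M,P_\beta)/r_n\ge\tfrac1d\,\E_\beta\|\widehat\beta-\beta\|^2-o(1).
\end{equation}

Now draw the $\beta_j$ i.i.d.\ from $G$. We claim that
$\E(\widehat\beta_j-\beta_j)^2\ge\mmse(G)-o(1)$, even conditionally on the other
coordinates $\beta_{-j}$, uniformly in $j$ and $\beta_{-j}$. Consider any
sequence of choices of $(j,\beta_{-j})$. Let $w^-$ be the value of $w$ at
$\beta_j=0$, and let $p=\alpha+\chi(w^-)$. The likelihood ratio of $\beta_j=t$
to $\beta_j=0$ for one observation is $1+tD/\sqrt n+D'$, where
\[
  D=\sqrt\gamma\,\phi_j\,\chi'(w^-)\frac{M_0-p}{p(1-p)},\qquad
  |D'|\le\frac{C\phi_j^2}{na}.
\]
Under $\beta_j=0$ both terms have mean zero, and
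\[
  \E D^2\le1+o(1),\qquad \E D^4/n\to0,\qquad n\,\E(D')^2\le Cm^{-1/2}.
\]
Pass to a subsequence on which $\E D^2\to J\le1$. The log likelihood ratio of
the sample is then $tZ_n-t^2J/2+o_P(1)$, where $Z_n\Rightarrow N(0,J)$. Pass to
a further subsequence on which $(\widehat\beta_j,Z_n)$ converges jointly. By
Le~Cam's third lemma~\cite[Ch.~6--7]{vdV}, under each $t$ the statistic
$\widehat\beta_j$ converges in law to a randomized estimator in the Gaussian
shift model with information $J\le1$. Such an estimator has Bayes risk at least
$\mmse(G)$, and bounded convergence proves the claim.

The right side of \eqref{eq:red} is bounded, and its prior average is at least
$\mmse(G)-o(1)$. With prior probability tending to one, the empirical
distribution of the $\beta_j$ is within $o(1)$ of $G$. Some $\beta$ with this
property therefore has risk at least $r_n(\mmse(G)-o(1))$. By \eqref{eq:close},
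the profile of $P_\beta$ is within Wasserstein distance $Cm^{-1/4}$ of that
empirical distribution, so it converges to $G$. \qed

\section{The price of finite-sample validity}

Shrinkage introduces bias, so our procedures do not have the usual conformal
guarantee, which averages over the calibration sample. The next theorem shows
that they could not have it. Both bounds are non-asymptotic and hold at every
distribution.

\begin{theorem}\label{thm:price}
\leavevmode
\begin{enumerate}
\item[(i)] Suppose a procedure has exact weighted coverage:
$\E[P\phi(\widehat M-\alpha)]=0$ for every $P$. Let
$\overline M(x,s)=\E[\widehat M(x,s)]$. Then, for every $P$ with
$\E\|\phi\|^2<\infty$,
\[
  \risk(\widehat M,P)\ge\frac1n\,\E\big[\|\phi(X)\|^2(\overline M(X,S)-\alpha)^2\big].
\]
\item[(ii)] Consider a partition with $n\pi_{\min}\ge1$ and features
$\ind{x\in G_j}/\sqrt{\pi_j}$. Suppose a procedure uses the threshold
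$h_0+\widehat\theta_j$ on $G_j$, and that under every $P$ its miss rate in each
group, averaged over the sample, is at most $\alpha$. Then, for every $P$ with
these group probabilities,
\[
  \risk(\hh,P)\ge\frac{r_n}{e}\Big(1+\frac1{\sqrt{\alpha n\pi_{\min}}}\Big)^{-2}.
\]
\end{enumerate}
\end{theorem}

Part (i) applies to the randomized full conformal method of~\cite{GCC}, and to
any offline method with the same guarantee. Suppose that, in design (A) or (B),
the base has conditional miss rate $\alpha$. A faithful procedure has
$\E|\overline M-M_0|\to0$, and $\E\|\phi\|^4\le Cd^2$, so the bound in (i) is
$(1-o(1))r_n$. At the same distribution, $\hh_{\rm EB}$ has risk $o(r_n)$.

The constant $1/e$ is the right one in the limiting Gaussian problem. For
$z\sim N(t,1)$, the estimate $e^{z-3/2}$ has mean $e^{t-1}\ge t$ for all $t$,
and its second moment at $t=0$ is $1/e$.

\subsection{Proof of Theorem~\ref{thm:price}}

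Part (i) is a Cram\'er--Rao argument in which the test point also moves with
the distribution. Write $Z=(X,S)$, $\widehat\mu=P\phi(\widehat M-\alpha)$, and
$g_j=\phi_j(\overline M-\alpha)$. Exact coverage gives $Pg_j=0$. For bounded $g$
with $Pg=0$, apply exact coverage to the law $(1+\epsilon g)P$. The resulting
expectation over $Z_1,\dots,Z_{n+1}$ is a polynomial in $\epsilon$ that vanishes
near zero. Its linear coefficient gives
\[
  \E\Big[\widehat\mu_j\sum_{i=1}^ng(Z_i)\Big]+P[g_jg]=0 .
\]
By continuity, this holds for all centered $g\in L^2(P)$. Take $g=g_j$. The
Cauchy--Schwarz inequality gives $\E\widehat\mu_j^2\ge Pg_j^2/n$, and we sum
over $j$.

Part (ii) is a constrained risk argument in the style of Brown and
Low~\cite{BL}. Fix $j$, write $R=S-h_0(X)$, and choose $q$ with
$P(R>q\mid G_j)=\alpha$. Let $\delta=\sqrt{\gamma/(n\pi_j)}\le1-\alpha$, and
define
\[
  \frac{dP'}{dP}=1+\frac\delta\gamma\,\ind{X\in G_j}\big(\ind{R>q}-\alpha\big).
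\]
Then $\chi^2(P'\|P)=\pi_j\delta^2/\gamma=1/n$. Let $U$ and $U'$ be the
probabilities of $R>\widehat\theta_j$ given $G_j$ under $P$ and $P'$. If
$\widehat\theta_j\le q$ then $U'\ge\alpha+\delta$, and otherwise
$U'=(1+\delta/\alpha)U$. In both cases
$U'\ge\alpha+\delta-(1+\delta/\alpha)|U-\alpha|$. Validity under $P'$ and the
Cauchy--Schwarz inequality give
\[
  \frac{\delta}{1+\delta/\alpha}\le\E_{P'}|U-\alpha|
  \le\big((1+1/n)^n\,\E_P(U-\alpha)^2\big)^{1/2}.
\]
Square this, multiply by $\pi_j$, use
$\delta/\alpha\le(\alpha n\pi_j)^{-1/2}$, and sum over $j$. \qed

\section{Conclusion and discussion}

Near a base threshold, sample-conditional calibration behaves like estimating a
Gaussian mean, however irregular the scores are. Quantile regression plays the
role of the sample mean, and exact conformal validity plays the role of
unbiasedness. As in the Gaussian problem, both can be costly when there are many
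coordinates. Theorem~\ref{thm:transfer} also accepts estimates built from other
data, for example logs that record only whether the base set covered the
outcome.

The results have three limitations. First, Theorems~\ref{thm:stein}
and~\ref{thm:sharp} are asymptotic, although their upper bounds are uniform over
score distributions. We do not claim exact domination at a fixed sample size,
and Gutmann's theorem for finite sample spaces~\cite{Gutmann} suggests that it
may fail. Second, the improvement is in total squared error, and an individual
group can be worse off than under quantile regression. Third, the sharp
constants require design (A) or (B). It would be interesting to find the
optimal risk for arbitrary overlapping groups, and in the regime where $n/d$
stays bounded, since there the remainder in Theorem~\ref{thm:transfer} is no
longer negligible.

\appendix
\section{Technical proofs}\label{app}

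\subsection{Proof of Lemma~\ref{lem:dev}}

Write $w=\ip{u}{\phi}$ for a unit vector $u$. Let $\mathcal A$ be the class of
sets $\{f\ne0\}$, $\{fw>s\}$, and $\{|w|>s\}$, where $f\in\mathcal F$ and
$s\ge0$. Each is a Boolean combination of a bounded number of halfspaces in the
variables $(\phi(X),S-h_0(X))\in\R^{d+1}$. By Sauer's lemma, the shatter
coefficient $\mathsf S$ of $\mathcal A$ on $2n$ points is at most $e^{cn\nu}$.

We use the relative Vapnik--Chervonenkis inequalities~\cite[Thm.~5.1]{BBL}.
They state that each of $\sup_A(PA-P_nA)/\sqrt{PA}$ and
$\sup_A(P_nA-PA)/\sqrt{P_nA}$ is at most $2\sqrt{\log(4\mathsf S/\delta)/n}$ with
probability at least $1-\delta$. So, with probability at least
$1-\frac12e^{-n\nu}$,
\begin{equation}\label{eq:vc}
  |P_nA-PA|\le c\big(\sqrt{\nu PA}+\nu\big)\quad\text{for all }A\in\mathcal A .
\end{equation}
Taking $A=\{f\ne0\}$ proves the first claim.

Let $s_0=K\sqrt{\log(2/\nu)}\le K\ell$. The tail bound
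$P(|w|>s)\le2e^{-s^2/K^2}$ gives $P(|w|>s_0)\le\nu$ and
$P(|w|-s_0)_+\le cK\nu$. By \eqref{eq:vc}, at most
$k=\min\{n,\lceil c_1n\nu\rceil\}$ observations have $|w|>s_0$, where
$c_1\ge2$ is a numerical constant.

For fixed $u$ and $|I|=k$, we have
$\E\exp(\sum_{i\in I}w(X_i)^2/K^2)\le2^k$. Take a union bound over all such $I$
and over a $\frac12$-net of the sphere of size $5^d$. With probability at least
$1-\frac12e^{-n\nu}$, for all unit $u$ and all $|I|\le k$,
\[
  \sum_{i\in I}w(X_i)^2\le cK^2\Big(k\log\frac{en}k+d+n\nu\Big)\le cK^2\ell^2n\nu .
\]
By the Cauchy--Schwarz inequality, $\frac1n\sum_{i\in I}|w(X_i)|\le cK\ell\nu$.
This proves the third claim, since $d+1\le2n\nu$. It also shows that
$P_n(|w|-s_0)_+\le cK\ell\nu$.

Finally, $P(fw>s)\le P|f|$ for every $s\ge0$, so \eqref{eq:vc} gives
\begin{align}
  |(P_n-P)(fw)_+|
  &\le\int_0^{s_0}|(P_n-P)(fw>s)|\,ds+(P_n+P)(|w|-s_0)_+ \notag\\
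  &\le cK\ell\sqrt{(P|f|+\nu)\nu}. \label{eq:pos}
\end{align}
Applying this to $u$ and $-u$ and taking the supremum over $u$ proves the
second claim. \qed

\end{document}
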